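# Recovery of Connected Point Clouds from Noisy Geometric Graphs at Strong Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Signal+Noise Graph Model, $n$ points from a low-dimensional set are perturbed by $d$-dimensional Gaussian noise of length about one, and two points are joined when their inner product exceeds a threshold. Existing guarantees for general clouds require the squared radius to be below $d^{-1/2}$. We show that this ceiling is necessary in general, up to logarithms, but that it disappears when the underlying set is connected. For a connected set spanning boundedly many dimensions, the radius and $d$ may both be as large as a small power of $n$. If no vertex is nearly isolated or nearly universal, a polynomial-time algorithm recovers every noisy point to polynomial accuracy, up to one orthogonal transformation. For centered data and a positive threshold, it recovers each component of the graph with no condition on the degrees, once a small set of edges is ignored. Without the noise these statements are false.

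## 1. Introduction

An unweighted similarity graph keeps one bit for each pair of data points. It is natural to ask when those bits determine the data.

Brailovskaya, Cook and Poinelli [BCP] posed this question for points $y_i=x_i+z_i$, where the $x_i$ form an arbitrary low-rank cloud, $z_i\sim N(0,I_d/d)$, and $i\sim j$ when $\langle y_i,y_j\rangle\ge\tau$. Their analysis of a spectral embedding requires
$$\frac1n\sum_i|x_i|^2\le \frac1{\sqrt d\,\log^2n}. \tag{1.1}$$
Thus the signal must be much smaller than the noise. They observe that a strong signal can disconnect the graph, so that some upper bound is needed, and they leave the right bound open.

Similar restrictions appear throughout this literature. For two clusters, the embedding theorem of Li and Schramm [LS] and the exact recovery theorem of Fernandez and Zhu [FZ] stop at the same scale. Mao and Muthukumar [MM] treat anisotropic Gaussian data of stable rank much larger than $\sqrt d$, which excludes a few dominant directions. These works all linearize the threshold. Far above (1.1) linearization fails, because almost every edge and non-edge is decided by the clean points.

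One might then hope to treat the graph as noiseless. However, the noiseless graph does not determine the cloud. For example, a centered circle and a suitable off-center ellipse produce the same graph (Proposition 2.5).

We show that the noise removes such ambiguities. For centered data on a connected set, *near-disconnection of the graph is the only obstruction to recovery*, even when the signal is polynomially larger than the noise. No smoothness, spectral gap or knowledge of the sampling distribution is needed. The algorithm finds all $d$ coordinates of every $y_i$, so the graph becomes an accurate substitute for the data.

The noise plays three roles. Inside the signal subspace it thickens the cloud, so that overlapping neighborhoods fit together rigidly. Outside that subspace its rotational symmetry makes a convex program exact. Finally, its known size supplies a unit of length at every location.

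Our theorem does not contain the results of [BCP], which allow growing rank, sparser graphs and $d$ nearly as large as the degree. We fix the rank and take $n$ to be a large power of $d$. We have not optimized that power.

Other reconstruction results use different information. Huang, Jiao, Li and Li [HJLL] recover all latent vectors to high accuracy when $n\ge Cd^7\log n$, for the uniform law on the sphere. Huang, Jiradilok and Mossel [HJM1, HJM2] allow an unknown latent space, but assume conditionally independent edges and a link function that is bi-Lipschitz at short distances. That independent entrywise noise helps in one-bit matrix completion was observed by Davenport, Plan, van den Berg and Wootters [DPBW].

Several of our tools are borrowed. Splitting off a uniform noise direction and expanding in spherical harmonics follows [LS, BCP]. Fitting a sign matrix with small nuclear norm goes back to [SRJ], and dual certificates for this norm were developed in [CR]. We also use a bipartite relative of the theta function [Lo], barycentric spanners [AK], and alignment of local charts in the spirit of [ZZ].

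### 1.1. Notation

The rank bound $k$ is fixed and $n$ is large. Constants $C,c>0$ depend only on $k$. We write $|\cdot|$ for the Euclidean norm, $s_-=\max(-s,0)$, and $\operatorname{avg}$ for an arithmetic mean.

Matrices indexed by a pair of vertex sets $I\times I'$ are treated as kernels with respect to the uniform probability measures. Thus $\langle K,K'\rangle=\operatorname{avg}_{ij}K_{ij}K'_{ij}$, and singular values are the usual ones divided by $\sqrt{|I||I'|}$. The operator, Hilbert–Schmidt and nuclear norms of a kernel are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The symbols $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ denote ordinary matrix norms.

## 2. Model setup and results

### 2.1. The model

**Definition 2.1.** Let $\nu$ be a probability measure whose support $\mathcal K$ is a compact subset of an unknown $k$-dimensional subspace of $\mathbb R^d$. Draw $x_i\sim\nu$ and $z_i\sim N(0,I_d/d)$ independently for $i\in[n]$, and set $y_i=x_i+z_i$. The graph $\mathcal G$ joins $i\ne j$ when $\langle y_i,y_j\rangle\ge\tau$. Put $S_{ij}=1$ on edges and $S_{ij}=-1$ otherwise.

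This is the model of [BCP] with a sampled cloud, parametrized by the threshold instead of the edge density. All of $\nu,d,\tau$ may depend on $n$. For an exponent $\varepsilon>0$, our hypotheses are the following.

- **(H1)** $\log^6n\le d\le n^\varepsilon$, $\ n^{-\varepsilon}\le|\tau|\le n^\varepsilon$, and $|x|\le n^\varepsilon$ on $\mathcal K$.
- **(H2)** $\mathcal K$ is connected, and every ball of radius $d^{-1/2}$ centered in $\mathcal K$ has $\nu$-measure at least $n^{-\varepsilon}$.

Some lower bound on $|\tau|$ is needed, since at $\tau=0$ the graph does not depend on the lengths $|y_i|$.

### 2.2. The algorithm

The algorithm uses large constants $A,r,A'$, chosen in this order depending on $k$, and an absolute constant $C_0$. Set
$$L=n^{1/A'},\qquad \eta=L^{-A},\qquad \beta=L^{-3k-5}.$$

*Inputs:* $\mathcal G$, $k$ and $d$.

1. **Rectangles.** Reserve the first $\lceil\eta^{-6}\rceil$ vertices as a pool, and split the others into two halves. Consider every choice of two lists, each of at most $r$ ordered pairs of pool vertices, called *anchors*. Let $I$ consist of the vertices in the first half that are adjacent to the first member, and not to the second member, of every pair in the first list. Define $I'$ likewise from the second half and the second list.

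2. **Test.** Keep the rectangle $I\times I'$ if $|I|,|I'|\ge\beta n$ and, for each $\sigma=\pm1$, there is an $I\times I'$ matrix $F$ with
$$F_{ij}=1\text{ whenever }S_{ij}=\sigma,\qquad \max_{ij}|F_{ij}|\le L^{C_0},\qquad \|F\|\le\eta. \tag{2.1}$$

3. **Local program.** On each rectangle kept, compute
$$\hat K\in\operatorname{argmin}\{\|K\|_*:\ S_{ij}K_{ij}\ge0\text{ for all }i,j,\ \ \langle S,K\rangle=1\}. \tag{2.2}$$

4. **Charts.** Convert $\hat K$ into two local coordinate systems (Section 6.1).

5. **Gluing.** Align these systems (Section 6.2).

*Output:* a list of *pieces*. A piece is a set $V\subseteq[n]$ with points $\hat y_i\in\mathbb R^d$, $i\in V$.

For $A'$ large there are at most $n$ rectangles. Every step consists of linear algebra or convex programs that need only inverse-polynomial precision. The running time is therefore $n^{O(1)}$.

### 2.3. Main result

**Theorem 2.2.** *For every $k$ there is $\varepsilon>0$ such that, under (H1) and (H2), the following hold with probability $1-O(n^{-10})$.*

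*(a) Every piece $V$ satisfies*
$$\min_{O\in O(d)}\ \max_{i\in V}\ |\hat y_i-Oy_i|\le n^{-\varepsilon}.$$

*(b) If all degrees of $\mathcal G$ lie in $[n^{1-\varepsilon},\,n-n^{1-\varepsilon}]$, then $[n]$ is a piece.*

*(c) Suppose that $\tau>0$ and that $0$ lies in the convex hull of $\mathcal K$. Then one can delete at most $n^{2-\varepsilon}$ edges of $\mathcal G$ so that every component with at least two vertices is contained in a piece.*

*Part (a) does not use (H2).*

The clean cloud can then be denoised as if the data had been observed. Let $X,\hat Y$ have rows $x_i,\hat y_i$, and let $\mu_1=\|X\|_{\rm op}/\sqrt n$.

**Corollary 2.3.** *In case (b), let $\hat X$ be the best rank-$k$ approximation of $\hat Y$. Outside an event of probability $O(n^{-10})$,*
$$\min_{O\in O(d)}\frac1n\|\hat X-XO\|_F^2\le \frac{Ck}d,\qquad \|\hat X\hat X^\top-XX^\top\|_{\rm op}\le C\Big(\frac{n\mu_1}{\sqrt d}+\frac nd\Big).$$

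*Proof.* The noise matrix has operator norm at most $2\sqrt{n/d}$, and $n^{-\varepsilon}\le d^{-1/2}$. Hence $\|\hat Y-XO\|_{\rm op}\le3\sqrt{n/d}$ for some $O$. By the Eckart–Young theorem, $\|\hat X-XO\|_{\rm op}\le6\sqrt{n/d}$. This difference has rank at most $2k$, and both bounds follow. ∎

For $\mu_1\ge d^{-1/2}$, only the first term of the error bound in [BCP] remains. That term is present even when the $y_i$ are known.

### 2.4. Examples and limits

**Example 2.4.** Fix a centered measure on $\mathbb R^k$ with compact connected support $\mathcal K_0$. Assume that balls of radius $s\le1$ centered in $\mathcal K_0$ have mass at least a constant times a fixed power of $s$. Dilate it by $R$, and let $\tau=\tau_0R^2$ with $\tau_0>0$ fixed. Suppose that $d\ge\log^6n$, that $R^2\ge\log n/\sqrt d$, and that $R,d\le n^{\varepsilon'}$ for a small $\varepsilon'>0$. Then (H1) and (H2) hold. Moreover, with high probability,
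$$\max_{i\ne j}|\langle y_i,y_j\rangle-\langle x_i,x_j\rangle|=O\big((1+R)\sqrt{\log n/d}\big)=o(R^2). \tag{2.3}$$
If $\tau_0<\min_{x\in\mathcal K_0}\max_{x'\in\mathcal K_0}\langle x,x'\rangle$, every vertex therefore has linearly many neighbors and non-neighbors, and the whole cloud is recovered. This covers circles, higher-dimensional spheres and the Lissajous curve of [BCP], for instance at $R=1$. Their union of three segments falls under part (c).

The next result shows that connectedness, the presence of noise, and a polynomial gap between $d$ and $n$ are all needed.

**Proposition 2.5.** *Let $d\ge\log^6n$.*

*(a) Let $R^2\ge\log n/\sqrt d$ and $\tau=R^2/5$. Consider the uniform law on the vertices of a centered regular heptagon of radius $R$, and its image under $\operatorname{diag}(1.1,1)$. Their graphs can be coupled to coincide with probability $1-o(1)$. The common graph is connected, and all its degrees are $(3/7+o(1))n$.*

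*(b) Let $R\ge n^3$ and $\tau=R^2$. The uniform law on the centered circle of radius $2R$, and a law on an off-center ellipse, give graphs that can be coupled to coincide with probability $1-o(1)$.*

*(c) Let $\nu$ be uniform on the unit circle, $\tau=1/2$, and $n^{2/3}\log n\le d\le n/\log n$. Every estimator satisfies $\min_O\max_i|\hat y_i-Oy_i|>1/10$ with probability $1-o(1)$.*

By (a), the ceiling (1.1) is sharp up to logarithms for general clouds, even among connected graphs. By Theorem 2.2 and (b), the ceiling for connected shapes lies between two positive powers of $n$.

## 3. Proof overview

### 3.1. Conventions

We assume (H1) and (H2) with $L$ in place of $n^\varepsilon$. The exponent $\varepsilon<1/A'$ is fixed at the end of this section.

A positive number is *moderate* if it lies in $[L^{-C},L^C]$. A square matrix is moderate if all its singular values are. A quantity is *negligible* if its size is at most $L^C\eta^c$. We write $\mathrm{negl}$ for such a quantity and $\approx$ for equality up to one.

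The exponents $C,c$ here never depend on $A$. Factors that depend on $A$ but not on $n$, and powers of $\log n$, are absorbed into $L$. We take $A$ so large that all negligible quantities in the proof are much smaller than all moderate ones. We then take $A'$ so large that $n$ exceeds every power of $1/\eta$ that occurs.

We use polynomially many events, each of probability $1-n^{-\omega(1)}$, and work on their intersection. Two standard estimates, Lemmas A.1 and A.2, are in the appendix.

Identify the signal subspace with $\mathbb R^k$ and write $y=(a,w)$. Then $w\sim N(0,I_{d-k}/d)$ is independent of $a$. Let $\mu$ be the law of $y$, and put
$$\bar y=(y,1),\qquad J=\operatorname{diag}(I_d,-\tau),\qquad M(y,y')=\bar y^\top J\bar y'=\langle y,y'\rangle-\tau,$$
$$B(a,a')=\sqrt d\,(\langle a,a'\rangle-\tau),\qquad h=\sqrt{\log L},\qquad\delta=L^{-3}.$$
We abbreviate $M(y_i,y_j)$ to $M_{ij}$. All sample points satisfy
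$$|a_i|\le2L,\qquad |\langle w_i,w_j\rangle-1_{i=j}|\le \log n/\sqrt d. \tag{3.1}$$
On the ball of radius $3L$, moving an argument of $B$ by $O(\delta)$ changes its value by $o(1)$. A *cell* is a cube of the grid of side $\delta$ in $\mathbb R^k$ that meets the ball of radius $2L$. There are at most $L^{5k}$ cells.

Let $\Omega$ be the closed $h/\sqrt d$-neighborhood of $\mathcal K$ in $\mathbb R^k$. Under (H2) it is path connected. Within distance $\delta$ of $\Omega$, the density of $a$ is at least $L^{-1}e^{-(h+2)^2/2}$. Hence
$$\mu(|a-a_0|\le\delta)\ge L^{-3k-2}\quad(a_0\in\Omega),\qquad \mu(a\notin\Omega)\le CL^{-1/4}. \tag{3.2}$$
By the Vapnik–Chervonenkis inequality, each of these balls contains at least $\beta n$ of the points $a_i$.

### 3.2. Flat rectangles

Fix the anchors of a rectangle. They define regions $\mathcal P,\mathcal P'\subset\mathbb R^d$, and $I,I'$ consist of the vertices of the two halves that fall in these regions. Given the anchors and the sets $I,I'$, the corresponding points are independent, with laws $\rho=\mu(\cdot\mid\mathcal P)$ and $\rho'=\mu(\cdot\mid\mathcal P')$.

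Let $E$ be the span of $\mathbb R^k$ and the anchor points. Let $W=E^\perp$ and $D=\dim W\ge d-k-4r$. The regions depend only on the $E$-component of a point. This gives the fact on which the proof rests:

> Under $\rho$ and under $\rho'$, the $W$-component is exactly $N(0,I_W/d)$ and is independent of the $E$-component.

Write $y=e+lv$, with $e\in E$, $l\ge0$, and $v$ a unit vector in $W$. Put $b=(e,l)$. Then
$$M(y,y')=ll'(\xi+t),\qquad \xi=\langle v,v'\rangle,\qquad t=t(b,b')=\frac{\langle e,e'\rangle-\tau}{ll'}.$$
Call $y$ *typical* if $|a|\le2L$, $l\in[\frac12,2]$, and the projection of $w$ to $E$ has length at most $\log n/\sqrt d$. Atypical points have mass $n^{-\omega(1)}$, so every vertex other than the anchors is typical. For typical points,
$$\sqrt d\,ll'\,t=B(a,a')+o(1). \tag{3.3}$$

A cell is *heavy* for $\rho$ if its $\rho$-mass is at least $\sqrt\eta$. A typical point of $\mathcal P$ is *good* if $a$ lies in a heavy cell. The same terms apply to $\rho'$. All but a negligible fraction of the rows and columns are good.

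The rectangle is *flat* if $|I|,|I'|\ge\beta n$, if $\mu(\mathcal P),\mu(\mathcal P')\ge\beta$, and if $|B|\le C_1h$ on every product of a $\rho$-heavy cell and a $\rho'$-heavy cell. Here $C_1\ge1$ is an absolute constant. On a flat rectangle the noise can still change the outcome of every good pair. Flatness depends only on the anchors and the sets $I,I'$.

A *contact* is a pair $(a_0,a_0')\in\Omega^2$ with $|B(a_0,a_0')|\le\varepsilon_0h$. The small constant $\varepsilon_0=\varepsilon_0(k,A)$ is defined in (4.2).

**Proposition 3.1.** *(a) Every rectangle that passes the test is flat.*

*(b) Assume (H2). For every contact $(a_0,a_0')$ there is a rectangle that passes the test and satisfies $\rho(|a-a_0|\le\delta)\ge\beta$ and $\rho'(|a'-a_0'|\le\delta)\ge\beta$. Its anchors can be chosen to avoid any given vertex.*

The main step is that (2.2) recovers the points of a flat rectangle, up to a linear map and individual scale factors.

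**Proposition 3.2.** *On a flat rectangle, let $q_j\in\mathbb R^{d+1}$ list the $j$th entries of the top $d+1$ right singular vectors of $\hat K$, each normalized to have mean square one. There are a moderate matrix $G$ and numbers $\phi_j$, moderate on good columns and zero on the others, such that*
$$\operatorname{avg}_{j\in I'}|q_j-\phi_jG\bar y_j|^2\ \text{ is negligible.} \tag{3.4}$$

### 3.3. Charts

A *chart* consists of a *domain* $\mathcal D\subseteq[n]$ of size at least $\beta n/2$ and vectors $q_i\approx G\bar y_i$, uniformly over $i\in\mathcal D$. Here $G$ is an unknown moderate matrix, called the *frame*. The dual frame is $G^*=G^{-\top}J$. It satisfies
$$G^{**}=G,\qquad \langle G^*\bar y,G\bar y'\rangle=M(y,y').$$
A non-anchor vertex $i$ *touches* $I'$ if $\rho'(|B(a_i,a')|\le C_1h)\ge\beta$. Touching $I$ is defined in the same way. In a flat rectangle, good rows touch $I'$ and good columns touch $I$.

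**Proposition 3.3.** *On a flat rectangle, step 4 produces two charts with mutually dual frames. The first domain contains every vertex that touches $I'$. The second contains every vertex that touches $I$.*

Two charts *overlap* if their domains share at least $\beta^2n/20$ vertices. Define a graph $\mathcal H$ with two nodes $(\mathsf c,+)$ and $(\mathsf c,-)$ for each chart $\mathsf c$. Join $(\mathsf c,\pm)$ to $(\mathsf c',\pm)$ if the charts overlap. Join $(\mathsf c,\pm)$ to $(\mathsf c',\mp)$ if they are the two charts of one rectangle. A component of $\mathcal H$ is *symmetric* if it contains both nodes of some chart.

**Proposition 3.4.** *Step 5 returns one piece for each symmetric component of $\mathcal H$. Its vertex set $V$ is the union of the domains of the charts whose $+$ node lies in that component. For some $O\in O(d)$, we have $\hat y_i\approx Oy_i$ uniformly over $i\in V$.*

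### 3.4. Proof of Theorem 2.2

Part (a) follows from Propositions 3.1(a), 3.3 and 3.4.

Call $a\in\Omega$ *active* if it belongs to a contact. Say that a chart *sits at* $a$ if its domain contains all but at most $4r$ of the vertices with $|a_i-a|\le2\delta$.

For the rectangle of a contact $(a_0,a_0')$, every non-anchor vertex with $|B(a_i,a_0')|\le h/2$ touches $I'$, and symmetrically for $I$. So its two charts sit at $a_0$ and at $a_0'$. Charts sitting at points of $\Omega$ within distance $\delta$ overlap, by the remark after (3.2).

Let $\mathcal C$ be a connected set of active points. Any two of its points are joined by a chain in $\mathcal C$ with steps of length at most $\delta$. Hence the $+$ nodes of all charts sitting in $\mathcal C$ lie in one component $[\mathcal C,+]$ of $\mathcal H$, and their $-$ nodes lie in one component $[\mathcal C,-]$. Moreover,
$$\text{a contact in }\mathcal C\times\mathcal C'\text{ implies }[\mathcal C,\pm]=[\mathcal C',\mp]. \tag{3.5}$$

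Call $j\neq i$ *exceptional* for $i$ if $a_j\notin\Omega$ or $\sqrt d\,|\langle w_i,w_j\rangle|>\varepsilon_0h/2$. Given $y_i$ satisfying (3.1), these events are independent, and each has probability at most $CL^{-1/4}+2L^{-\varepsilon_0^2/16}$. Set $\varepsilon=\varepsilon_0^2/(20A')$. Then every $i$ has at most $n^{1-\varepsilon}/2$ exceptional vertices.

*Part (b).* Each $i$ has a neighbor and a non-neighbor that are not exceptional. So on $\Omega$ the function $B(a_i,\cdot)$ takes a value at least $-\varepsilon_0h/2$ and a value at most $\varepsilon_0h/2$. Since $\Omega$ is connected, there is $a_i'\in\Omega$ with $|B(a_i,a_i')|\le\varepsilon_0h/2$.

Every point of $\Omega$ is within $\delta$ of some $a_i$, so all of $\Omega$ is active. By (3.5), the component $[\Omega,+]$ is symmetric. Given $i$, choose a contact $(a_0,a_i')$ and a rectangle for it whose anchors avoid $i$. Then $i$ touches $I'$, so $i$ belongs to the piece of $[\Omega,+]$.

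*Part (c).* Delete each edge for which one endpoint is exceptional for the other. This removes at most $n^{2-\varepsilon}$ edges. Every remaining edge $\{i,j\}$ has $a_i,a_j\in\Omega$ and $B(a_i,a_j)\ge-\varepsilon_0h$.

The assumptions give $\min_\Omega B(a,\cdot)<0$ for every $a$. By connectedness, $a\in\Omega$ is therefore active exactly when $\max_\Omega B(a,\cdot)\ge-\varepsilon_0h$. In particular, the active set is closed, and it contains $a_i$ and $a_j$ for each remaining edge. Let $\mathcal C\ni a_i$ and $\mathcal C'\ni a_j$ be their components in the active set.

Choosing anchors that avoid $i$, we see that $i$ lies in the domain of a chart sitting at $a_i$, and likewise for $j$. So it suffices to prove that the four components $[\mathcal C,\pm]$, $[\mathcal C',\pm]$ coincide. If all of $\Omega$ is active, this is (3.5).

Otherwise, follow a path in $\Omega$ from $a_i$ to an inactive point until it first leaves the active set. This gives $a_*\in\mathcal C$ with $\max_\Omega B(a_*,\cdot)=-\varepsilon_0h$. By the intermediate value theorem on $\mathcal C$, every $a'\in\Omega$ with $B(a_i,a')\ge-\varepsilon_0h$ forms a contact with some point of $\mathcal C$.

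We may assume $|a_i|\ge|a_j|$, so that $B(a_i,a_i)\ge B(a_i,a_j)\ge-\varepsilon_0h$. Taking $a'=a_j$ and $a'=a_i$ gives contacts in $\mathcal C\times\mathcal C'$ and in $\mathcal C\times\mathcal C$. Now apply (3.5). ∎

## 4. Proof of Proposition 3.1

### 4.1. The test implies flatness

If $\mu(\mathcal P)<\beta$, then $|I|<\beta n$ by the Chernoff bound, and similarly for $\mathcal P'$. So both regions have mass at least $\beta$.

Let $Q,Q'$ be heavy cells. They contain at least a fraction $\sqrt\eta/2$ of the rows and columns respectively. If $F$ satisfies (2.1), its mean over this block is at most $2\sqrt\eta\le\frac12$. Hence the fraction of entries in the block with $S_{ij}=-\sigma$ is at least $(2+2L^{C_0})^{-1}$. This holds for both values of $\sigma$.

Suppose that $|B|>C_1h$ somewhere on $Q\times Q'$. By (3.3), one of the two signs then requires $\sqrt d\,|ll'\xi|\ge C_1h-1$ for typical pairs. Given $y$, the variable $\sqrt d\,ll'\xi$ is centered Gaussian with variance $l^2\le4$. So that sign has probability at most $2e^{-(C_1h-1)^2/8}+n^{-\omega(1)}$ on the block. Its empirical frequency differs negligibly from its probability, by the bounded differences inequality. For $C_1$ large this is a contradiction, which proves (a).

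### 4.2. A sufficient condition for passing

**Lemma 4.1.** *Suppose that $\mu(\mathcal P),\mu(\mathcal P')\ge L\beta$ and $(\rho\otimes\rho')(|B|>h)\le2\eta^4$. Then the rectangle passes the test, for a suitable absolute constant $C_0$.*

*Proof.* The size condition follows from the Chernoff bound. We construct $F$ for $\sigma=-1$. The other sign follows on replacing $\xi$ by $-\xi$.

Let $\zeta=\sqrt d\,\xi/h$ and $\ell_0=\lfloor h^2\rfloor$. Expanding a polynomial $\pi$ of degree less than $\ell_0$ in the Legendre basis of $[6,7]$ gives
$$|\pi(s)|\le C^{\ell_0}(1+|s|)^{\ell_0}\int_6^7|\pi|\qquad(s\in\mathbb R).$$
Since $\sqrt d\,\xi$ is sub-Gaussian, $\mathbb E(1+|\zeta|)^{\ell_0}\le C^{\ell_0}$. The density of $\xi$ is proportional to $(1-\xi^2)^{(D-3)/2}$, so the density of $\zeta$ on $[6,7]$ is at least $L^{-26}$. As $\ell_0\le\log L$, we obtain
$$|\mathbb E\,\pi(\zeta)|\le L^{C_0-1}\,\mathbb E\big[|\pi(\zeta)|\,1_{\zeta\in[6,7]}\big]$$
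with $C_0$ absolute. By the Hahn–Banach theorem there is a function $\psi$ supported on $[6,7]$, with $|\psi|\le L^{C_0-1}$, such that $\mathbb E[(1-\psi(\zeta))\pi(\zeta)]=0$ for all such $\pi$.

The kernel $1-\psi(\zeta)$ depends only on $\langle v,v'\rangle$. By the Funk–Hecke formula, stated in Section 5.3, it annihilates the spherical harmonics of degree less than $\ell_0$. Each remaining eigenvalue has multiplicity at least $\binom D{\ell_0}\ge(D/\ell_0)^{\ell_0}=L^{\omega(1)}$. The Hilbert–Schmidt norm is at most $L^{C_0}$, so the operator norm is at most $\eta/8$.

Let $F=1-\psi(\zeta)$ on typical pairs with $|B|\le h$, and $F=1$ elsewhere. On the former pairs $|t|\le5h/\sqrt d$, so $\psi(\zeta)\ne0$ forces an edge. Thus $F=1$ on all non-edges. The modification has Hilbert–Schmidt norm at most $2L^{C_0}\eta^2\le\eta/8$. By Lemma A.2, the sampled matrix has norm at most $\eta/2$. ∎

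### 4.3. Choice of the anchors

Two nearby anchors disagree about a point only if the point is near their common threshold. Precisely, consider a list of at most $r$ pairs of distinct anchors, where both members of the $s$th pair have $a$-component within $O(\delta)$ of a site $c_s$. For $|a|\le2L$, the corresponding region satisfies
$$c_r\exp\Big(-4\sum_sB(a,c_s)^2\Big)\le\mu(\mathcal P\mid a)\le C_r\exp\Big(-\frac1{16}\sum_sB(a,c_s)^2\Big), \tag{4.1}$$
where $c_r,C_r>0$ depend only on $r$.

To see this, let $g$ be the vector of values $\sqrt d\,\langle w,w_i\rangle$ over the anchors $i$. By (3.1), it is Gaussian with covariance between $\frac12I$ and $2I$. The $s$th pair requires one coordinate of $g$ to lie above, and another below, a level $-B(a,c_s)+o(1)$. This forces $|g|^2\ge\frac12\sum_sB(a,c_s)^2-r$, and the upper bound follows from $\mathbb Ee^{|g|^2/8}\le2^r$. For the lower bound, integrate the density, which is at least $c_re^{-|g|^2}$, over a unit cube at the corner of the allowed orthant.

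Now define
$$\varepsilon_2=\frac1{k+1},\quad r_2=\Big\lceil\frac{80A}{\varepsilon_2^2}\Big\rceil,\quad \varepsilon_1=\frac1{\sqrt{4(k+1)r_2}},\quad r_1=\Big\lceil\frac{80A}{\varepsilon_1^2}\Big\rceil,\quad\varepsilon_0=\frac1{\sqrt{4r_1}}, \tag{4.2}$$
and $r=\max(r_1,(k+1)r_2)$.

Let $\Omega^+$ be the union of $\Omega$ and the closed cells of $\mu$-mass at least $\eta^5$. Then $\mu(a\notin\Omega^+)\le2L^{5k}\eta^5$. Each such cell contains at least $L/2$ pool vertices. By (3.2), every point of $\Omega^+$ is within $\delta$ of such a cell. So we may place distinct anchors at any sites in $\Omega^+$ while avoiding a given vertex.

Given a contact $(a_0,a_0')$, consider the slab
$$\mathcal T=\{a\in\Omega^+:|B(a,a_0')|\le\varepsilon_1h\},$$
which is compact and contains $a_0$. Among the vectors $(a,1)$ with $a\in\mathcal T$, choose a basis $(c_s,1)$ of their span that has maximal volume. It has at most $k+1$ elements. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Therefore
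$$|B(a,a')|\le(k+1)\max_s|B(c_s,a')|\qquad(a\in\mathcal T,\ a'\in\mathbb R^k). \tag{4.3}$$

Let the first list consist of $r_1$ pairs at $a_0'$, and the second of $r_2$ pairs at each $c_s$. By (4.1) and (4.2), $\mu(\mathcal P\mid a)\ge L^{-2}$ when $|a-a_0|\le\delta$, and $\mu(\mathcal P'\mid a')\ge L^{-2}$ when $|a'-a_0'|\le\delta$. With (3.2), each region has mass at least $L^{-3k-4}=L\beta$ over the corresponding ball. This gives the stated bounds on $\rho$ and $\rho'$.

On the other hand, (4.1) gives $\mu(\mathcal P\mid a)\le C_r\eta^5$ when $|B(a,a_0')|>\varepsilon_1h$. It also gives $\mu(\mathcal P'\mid a')\le C_r\eta^5$ when $\max_s|B(c_s,a')|>\varepsilon_2h$. Hence
$$\rho(a\notin\mathcal T)\le\eta^4,\qquad \rho'\big(\max_s|B(c_s,a')|>\varepsilon_2h\big)\le\eta^4.$$
By (4.3), Lemma 4.1 applies. This proves (b). ∎

## 5. Proof of Proposition 3.2

Fix a flat rectangle. We first show that the neighborhood of a vertex determines its halfspace. We then construct a nearly optimal solution of (2.2), which is a rescaling of $M$, together with a dual certificate.

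### 5.1. Stability of halfspaces

**Lemma 5.1.** *If $i$ touches $I'$, then every $u\in\mathbb R^{d+1}$ satisfies*
$$\operatorname{dist}(u,\mathbb RJ\bar y_i)^2\le L^C|u|\operatorname{avg}_{j\in I'}\big(S_{ij}\langle u,\bar y_j\rangle\big)_-+\mathrm{negl}\cdot|u|^2.$$

*Proof.* Take $|u|=1$ and condition on $y_i$. By Hoeffding's inequality and a net of the unit sphere, we may replace the average by an expectation over $y'\sim\rho'$. A possible term $j=i$ is negligible.

Let $s=\langle v_i,y'\rangle$. It has law $N(0,1/d)$ and is independent of $y'-sv_i$. We have $M(y_i,y')=l_i(s-s_0)$, where $s_0=(\tau-\langle e_i,e'\rangle)/l_i$. Since $i$ touches $I'$, the event $\{|s_0|\le Ch/\sqrt d\}$ has probability at least $\beta/2$. This event does not involve $s$.

Put $u_0=u-l_i^{-1}\langle u,v_i\rangle J\bar y_i$. Then $u_0\perp v_i$ and $|u_0|\le L^C$. Also
$$\langle u,\bar y'\rangle=\langle u,v_i\rangle(s-s_0)+Z,$$
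where $Z=\langle u_0,\bar y'\rangle$ does not involve $s$. By Lemma A.1, with probability at least $\beta/4$ we have both $|s_0|\le Ch/\sqrt d$ and $|Z|\ge L^{-C}|u_0|$.

In that case, consider the interval of length $\min(|Z|/2,d^{-1/2})$ next to $s_0$ on which $s-s_0$ and $Z$ have opposite signs. On it the loss is at least $|Z|/2$, and the density of $s$ is at least $L^{-C}$. The expected loss is therefore at least $L^{-C}|u_0|^2$. ∎

### 5.2. The optimal rescaling

In this subsection and the next, $\rho$ and $\rho'$ are conditioned on good points. The direction $v$ remains uniform and independent of $b$, and now $|t|\le Ch/\sqrt d$ everywhere. Products of kernels are pointwise, and $K[f]$ denotes a kernel $K$ applied to a function $f$.

Define $m(b,b')=\mathbb E_\xi|\xi+t|$, so that $c/\sqrt d\le m\le Ch/\sqrt d$. With $m_0=\inf m$, we have $0\le m-m_0\le(1-c/h)m$ pointwise. A constant kernel has rank one, so the second singular value obeys
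$$\sigma_2(m)\le\|m-m_0\|\le(1-c/h)\|m\|. \tag{5.1}$$

For square-integrable functions $\alpha(b)$ and $\alpha'(b')$, consider
$$\kappa=\min\big\{\|\alpha\|_2\|\alpha'\|_2+\|\alpha\,t\,\alpha'\|_*\ :\ \mathbb E[\alpha\,m\,\alpha']=1\big\}. \tag{5.2}$$
We may normalize so that $\|\alpha\|_2=\|\alpha'\|_2$. A minimizing sequence is then bounded. The constraint passes to weak limits because $m$ is compact, and the objective is weakly lower semicontinuous. So a minimizer exists. Taking absolute values preserves the objective and does not decrease $\mathbb E[\alpha m\alpha']$, so we may take $\alpha,\alpha'\ge0$.

We have $t=\langle f,f'\rangle$, where $f=(e,1)/l$ and $f'=(e',-\tau)/l'$ have dimension $k'\le k+4r+1$. Put $\delta_0=\sqrt{k'}\sup|t|$, which is $o(1/\log n)$ because $d\ge\log^6n$. Testing (5.2) on the top singular functions of $m$ gives
$$1\le\|m\|^{-1}\le\|\alpha\|_2^2\le\kappa\le(1+\delta_0)\|m\|^{-1}\le C\sqrt d. \tag{5.3}$$

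The matrices $\mathbb E[\alpha^2ff^\top]$ and $\mathbb E[\alpha'^2f'f'^\top]$ are positive definite, since $e$ and $e'$ have densities and $\tau\ne0$. The singular value decomposition of $\alpha t\alpha'$ therefore provides an invertible matrix $T$ such that $g=Tf$ and $g'=T^{-\top}f'$ satisfy
$$t=\langle g,g'\rangle,\qquad \mathbb E[\alpha^2gg^\top]=\mathbb E[\alpha'^2g'g'^\top]=\Sigma,$$
where $\Sigma$ is the diagonal matrix of singular values. Thus
$$\kappa=\mathbb E[\alpha^2(1+|g|^2)]=\mathbb E[\alpha'^2(1+|g'|^2)].$$

If $\alpha$ is replaced by any feasible $\tilde\alpha$, the objective is at most $\frac12\mathbb E[\tilde\alpha^2(1+|g|^2)]+\frac12\kappa$, with equality at $\tilde\alpha=\alpha$. So $\alpha$ minimizes this quadratic under the linear constraint. The same holds for $\alpha'$, and the Lagrange conditions are
$$(1+|g|^2)\,\alpha=\kappa\,m[\alpha'],\qquad(1+|g'|^2)\,\alpha'=\kappa\,m^\top[\alpha]. \tag{5.4}$$

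We claim that $\alpha,\alpha'$ are moderate everywhere, and that $T,\Sigma$ are moderate. By (5.3) and (5.4), $\alpha\le\kappa^{3/2}$, and the constraint gives $\mathbb E\alpha\ge\kappa^{-1/2}$. So $\alpha$ is moderate on a set of moderate measure. By Lemma A.1, $\mathbb E[\alpha^2ff^\top]$ is moderate, and likewise on the other side. Since $\operatorname{Tr}\Sigma\le\kappa$, both $T$ and $T^{-1}$ have norm at most $L^C$. Hence $\Sigma$ is moderate and $|g|,|g'|\le L^C$. Finally, (5.4) and $m\ge c/\sqrt d$ bound $\alpha,\alpha'$ from below.

### 5.3. The certificate

Let $P_\ell$ be the Gegenbauer polynomial of the unit sphere of $W$, normalized by $P_\ell(1)=1$. We use two classical formulas [DX].

The Funk–Hecke formula says that a kernel $\Gamma(b,b',\xi)$ acts on the harmonics of degree $\ell$ in $v'$ through the kernel $\Gamma_\ell(b,b')=\mathbb E_\xi[\Gamma P_\ell(\xi)]$. Consequently $\|\Gamma\|=\sup_\ell\|\Gamma_\ell\|$.

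Laplace's formula says that $P_\ell(\xi)=\mathbb E(\xi+\mathrm i\,\omega\sqrt{1-\xi^2})^\ell$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. It gives
$$|P_\ell(\xi)|\le\xi^2+\frac1{D-1}\qquad(\ell\ge2). \tag{5.5}$$

Let $S=\operatorname{sgn}(\xi+t)$ and $\gamma=1/\log n$. Define
$$U=\alpha\alpha'\,g^\top\Sigma^{-1}g',\qquad \Gamma^\circ=U+D\,\alpha\alpha'\xi/\|\alpha\|_2^2.$$
The kernel $U$ is a partial isometry of rank $k'$. The degree-one part of $\Gamma^\circ$ is $\alpha\alpha'/\|\alpha\|_2^2$. Thus $\|\Gamma^\circ\|=1$, and $|\Gamma^\circ|\le L^C$ pointwise.

**Lemma 5.2.** *There is a kernel $\Gamma=\kappa S+\Delta$ such that $S\Delta\ge0$, $|\Gamma|\le L^C/\eta$, and*
$$\|\Gamma-\gamma\Gamma^\circ\|\le1-\gamma+\mathrm{negl}.$$

*Proof.* The kernel $\Delta$ is a thin layer on one side of the threshold, which lets us prescribe $\Gamma_0$. Put $\lambda(b,b')=U-\kappa\,\mathbb E_\xi S$ and
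$$\Delta=\lambda\,\frac{1\{0<\operatorname{sgn}(\lambda)(\xi+t)<\eta\}}{\mathbb P_\xi\{0<\operatorname{sgn}(\lambda)(\xi+t)<\eta\}},$$
with $\Delta=0$ where $\lambda=0$. Then $S\Delta\ge0$. The denominator is at least $\eta L^{-C}$, because $|t|\le Ch/\sqrt d$. This gives the pointwise bound.

*Degree zero.* By construction $\Gamma_0=U$. So this part of $\Gamma-\gamma\Gamma^\circ$ has norm $1-\gamma$.

*Degree one.* We have
$$\Gamma_1=\mathbb E_\xi[\Gamma\,(\xi+t)]-t\,\Gamma_0=\kappa m-tU+O(\eta|\lambda|).$$
From $t=\langle g,g'\rangle$ we compute
$$(tU)[\alpha']=\alpha\,g^\top\Sigma^{-1}\,\mathbb E[\alpha'^2g'g'^\top]\,g=\alpha|g|^2.$$
By (5.4), the kernel $\kappa m-tU$ therefore maps $\alpha'$ to $\alpha$. Similarly, its transpose maps $\alpha$ to $\alpha'$. So these functions form a singular pair with singular value $1$. Also $\|tU\|\le\|tU\|_2\le\delta_0$. By (5.1) and (5.3),
$$\sigma_2(\kappa m-tU)\le(1+\delta_0)(1-c/h)+\delta_0\le1-\gamma.$$
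Hence $1$ is the largest singular value, and subtracting $\gamma\alpha\alpha'/\|\alpha\|_2^2$ leaves a kernel of norm $1-\gamma$.

*Higher degrees.* On the support of $\Delta$ we have $|\xi|\le Ch/\sqrt d$. By (5.5), $|\Gamma_\ell|\le C(\kappa+|\lambda|)h^2/d$ for all $\ell\ge2$. Since $\|\lambda\|_2\le\sqrt{k'}+\kappa$, this gives $\|\Gamma_\ell\|\le Ch^2/\sqrt d\le\frac12$. ∎

### 5.4. Conclusion of the proof

Evaluate the kernels on the good rows and columns, and extend them by zero to $I\times I'$. By Lemma A.2, the operator norm bounds persist up to negligible errors.

The matrix $K^\circ=\alpha\alpha'(\xi+t)$ obeys the sign constraints, and $\langle S,K^\circ\rangle\approx\mathbb E[\alpha m\alpha']=1$. Its entries are the inner products of the vectors $\alpha\cdot(g,v)$ and $\alpha'\cdot(g',v')$, so $\|K^\circ\|_*\le\kappa+\mathrm{negl}$. After normalization it is feasible for (2.2). Hence $\|\hat K\|_*\le\kappa+\mathrm{negl}$.

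Next, $\langle\Delta,\hat K\rangle\ge0$, since both matrices agree in sign with $S$. By Cauchy–Schwarz, the entries outside the good rows and columns contribute negligibly to $\langle S,\hat K\rangle=1$. Therefore
$$\|\hat K\|_*\le\langle\Gamma,\hat K\rangle+\mathrm{negl}\le(1-\gamma)\|\hat K\|_*+\gamma\langle\Gamma^\circ,\hat K\rangle+\mathrm{negl},$$
and so $\langle\Gamma^\circ,\hat K\rangle\ge\|\hat K\|_*-\mathrm{negl}$.

Let $\phi_j=\alpha'(b_j)/l_j$ on good columns, and $\phi_j=0$ otherwise. Let $\Pi$ be the orthogonal projection onto the space of functions $j\mapsto\phi_j\langle u,\bar y_j\rangle$. Every row of $\Gamma^\circ$ lies in this space. If $\hat K$ has singular values $\sigma_s$ and right singular vectors $\mathbf v_s$, it follows that
$$\sum_s\sigma_s\le\langle\Gamma^\circ,\hat K\Pi\rangle+\mathrm{negl}\le\sum_s\sigma_s\|\Pi\mathbf v_s\|_2+\mathrm{negl}.$$
Thus $\|\hat K-\hat K\Pi\|_2^2=\sum_s\sigma_s^2(1-\|\Pi\mathbf v_s\|_2^2)$ is negligible.

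It remains to show that $\hat K\Pi$ has $d+1$ moderate singular values. Write $(\hat K\Pi)_{ij}=\phi_j\langle u_i,\bar y_j\rangle$. By Lemma A.1, the matrix $\operatorname{avg}_j\phi_j^2\bar y_j\bar y_j^\top$ is moderate, so $\operatorname{avg}_i|u_i|^2\le L^C$. On good columns the sign constraints give
$$(S_{ij}\langle u_i,\bar y_j\rangle)_-\le L^C|(\hat K-\hat K\Pi)_{ij}|.$$
By Lemma 5.1 there are scalars $\lambda_i$ such that $u_i\approx\lambda_iJ\bar y_i$ in mean square over the good rows.

Over these rows, $\operatorname{avg}\lambda_i^2\le L^C$. Also $\operatorname{avg}|\lambda_i|\ge L^{-C}$, because $\langle S,\hat K\rangle=1$. By the Paley–Zygmund inequality, $|\lambda_i|\ge L^{-C}$ on a moderate fraction of the rows. Lemma A.1 now shows that $\operatorname{avg}_iu_iu_i^\top$ is moderate, and hence so are the $d+1$ nonzero singular values of $\hat K\Pi$.

By Wedin's perturbation theorem, the top $d+1$ right singular vectors of $\hat K$ are negligibly close to an orthonormal basis of the range of $\Pi$. Any such basis has the form $j\mapsto\phi_jG\bar y_j$ with $G$ moderate. This is (3.4). ∎

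## 6. Proofs of Propositions 3.3 and 3.4

### 6.1. Construction of the charts

We start from vectors $q_j$ satisfying (3.4).

**Locating vertices.** For each non-anchor vertex $i$, define the polytope
$$\mathcal F_i=\Big\{u:\ \|u\|_\infty\le L^C,\quad \operatorname{avg}_{j\in I'}S_{ij}\langle u,q_j\rangle=1,\quad \operatorname{avg}_{j\in I'}(S_{ij}\langle u,q_j\rangle)_-\le\eta_1\Big\}.$$
By Lemma A.1, $\operatorname{avg}_j\phi_j|M_{ij}|$ is moderate. So for a suitable $C$ and a suitable negligible $\eta_1$, every $\mathcal F_i$ contains a point $\lambda_iG^*\bar y_i$ with $\lambda_i$ moderate.

Suppose that $i$ touches $I'$. By Lemma 5.1, applied to $G^\top u$, every $u\in\mathcal F_i$ is negligibly close to the line $\mathbb RG^*\bar y_i$. The equality constraint fixes the position along this line. Hence $\mathcal F_i$ has $\ell^\infty$-diameter at most some negligible $\eta_2$.

Let $\mathcal D$ be the set of all $i$ for which this diameter bound holds. Membership is decided by linear programming. Choose $u_i\in\mathcal F_i$ for each $i\in\mathcal D$. Then
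$$u_i\approx\lambda_iG^*\bar y_i\qquad(i\in\mathcal D),$$
and $\mathcal D$ contains every vertex that touches $I'$. In particular it contains all good rows.

**Removing the scale factors.** The factors $\lambda_i$ are determined by the requirement that the noise have the same variance everywhere. We do not know $W$, but it has more than half the dimensions, so a median eigenvalue reveals that variance.

Let $\theta$ be the vector with $\langle\theta,G^*\bar y\rangle=1$ for all $y$. Compute the shortest $\vartheta$ with $\langle\vartheta,u_i\rangle\ge1$ on $\mathcal D$. A moderate multiple of $\theta$ is feasible, so $|\vartheta|\le L^C$. The normalized vectors $p_i=u_i/\langle\vartheta,u_i\rangle$ satisfy $p_i\approx p(y_i)$ on $\mathcal D$, where
$$p(y)=\chi(y)\,G^*\bar y,\qquad \chi(y)=\frac1{\max(\langle\vartheta,G^*\bar y\rangle,\,L^{-C})}.$$
Note that $\chi=\langle\theta,p\rangle$, and that $\chi$ is moderate on typical points.

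Expectations below are under $\rho=\mu(\cdot\mid\mathcal P)$. The empirical moments of order at most four of the $p_i$, $i\in I\cap\mathcal D$, are negligibly close to those of $p(y)$. This follows from Hoeffding's inequality and a net over $(G^*,\vartheta)$, since on typical points $p$ is $L^C$-Lipschitz in these $O(d^2)$ parameters.

Fix coordinates $s,s'$, write $p^s,p^{s'}$ for the corresponding entries of $p$, and consider the generalized eigenvalues of the pair
$$\big(\mathbb E[p^sp^{s'}\,pp^\top],\ \mathbb E[pp^\top]\big).$$
They equal those of $\big(\mathbb E[p^sp^{s'}\chi^2\bar y\bar y^\top],\ \mathbb E[\chi^2\bar y\bar y^\top]\big)$. The weights $p^s,p^{s'},\chi$ depend on only three linear functionals of $y$. Let $W'$ be their common kernel in $W$. The $W'$-component of $y$ is $N(0,I/d)$, independent of the weights and of the rest of $y$. So every vector of $W'$ is a generalized eigenvector with eigenvalue
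$$N_{ss'}=\frac{\mathbb E[\chi^2p^sp^{s'}]}{\mathbb E\chi^2}.$$
Since $\dim W'\ge D-3>(d+1)/2$, this is the median eigenvalue. The matrix $\mathbb E[pp^\top]$ is moderate, so the empirical median approximates $N_{ss'}$ with negligible error.

The symmetric matrix $\Theta=\theta\theta^\top/\mathbb E\chi^2$ solves the linear system
$$\mathbb E[(p^\top\Theta p)\,pp^\top]=N.$$
This system is moderate, because Lemma A.1 gives $\mathbb E(p^\top\Theta'p)^2\ge L^{-C}\|\Theta'\|_F^2$ for all symmetric $\Theta'$. Solving its empirical version yields $\hat\Theta\approx\Theta$. Therefore
$$\frac{p_i}{(p_i^\top\hat\Theta p_i)^{1/2}}\approx(\mathbb E\chi^2)^{1/2}\,G^*\bar y_i\qquad(i\in\mathcal D).$$
This is the first chart. Call its frame $G_1$.

**The dual chart.** Restrict the first chart to $I$, using the zero vector on $I\setminus\mathcal D$. It satisfies (3.4) with rows in place of columns and with $G=G_1$. Repeating the two steps above gives a chart whose domain $\mathcal D'$ contains every vertex that touches $I$. Its frame is $\lambda G_1^*$ for an unknown moderate $\lambda$.

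On $(I\cap\mathcal D)\times(I'\cap\mathcal D')$, the inner products between the two charts are $\approx\lambda M_{ij}$. So the top $d+1$ singular values of this matrix are negligibly close to those of
$$\lambda\,\big(\mathbb E_\rho[\bar y\bar y^\top]\big)^{1/2}\,J\,\big(\mathbb E_{\rho'}[\bar y\bar y^\top]\big)^{1/2}.$$
The three matrix factors are symmetric and act on $W$ as the scalars $d^{-1/2}$, $1$ and $d^{-1/2}$. The median singular value is therefore $\lambda/d$. We estimate $\lambda$ in this way and divide the second chart by it. This proves Proposition 3.3. ∎

### 6.2. Gluing

If a chart has frame $G$, assign $G$ to its $+$ node and $G^*$ to its $-$ node. The *transition* from a node with frame $G$ to a node with frame $G'$ is $G'G^{-1}$.

Along each edge of $\mathcal H$ we can compute the transition with negligible error. For a dual pair it is the identity. For the $+$ nodes of overlapping charts it is found by least squares on the overlap, which is a moderate problem by Lemma A.1. For their $-$ nodes it is the inverse transpose of that matrix.

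Shortest paths in $\mathcal H$ have length $O(1/\beta)$. Indeed, by inclusion–exclusion, among any $\lceil4/\beta\rceil$ charts there are two that overlap. A longer path would therefore contain two nonconsecutive adjacent nodes.

Along a shortest path with frames $G_0,\dots,G_m$, write the $s$th estimated transition as $G_s(\mathrm{Id}+\mathcal E_s)G_{s-1}^{-1}$. Each $\mathcal E_s$ is negligible, because all frames are uniformly moderate. The product of the estimates is
$$G_m(\mathrm{Id}+\mathcal E_m)\cdots(\mathrm{Id}+\mathcal E_1)G_0^{-1}\approx G_mG_0^{-1}.$$
The intermediate frames cancel, so their condition numbers do not multiply.

Now take a symmetric component, and a chart with frame $G_0$ whose two nodes lie in it. Transport the charts of the component to this frame. This gives $q_i\approx G_0\bar y_i$ for all $i\in V$. A path between the two nodes gives an estimate of
$$H=G_0^*G_0^{-1}=G_0^{-\top}JG_0^{-1}.$$

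Let $\theta$ satisfy $\langle\theta,G_0\bar y\rangle=1$ for all $y$. We estimate it by regressing the constant $1$ on the $q_i$. We then estimate $\tau$ from $\theta^\top H^{-1}\theta=-1/\tau$. Finally,
$$H+\tau\theta\theta^\top=P^\top P,\qquad P=[\,I_d\ \ 0\,]\,G_0^{-1}.$$
This matrix has rank $d$, and its nonzero eigenvalues are moderate. The top $d$ eigenpairs of its symmetrized estimate therefore give $\hat P\approx OP$ for some $O\in O(d)$. Set $\hat y_i=\hat Pq_i$. Since $PG_0\bar y_i=y_i$, we have $\hat y_i\approx Oy_i$. This proves Proposition 3.4. ∎

## 7. Proof of Proposition 2.5

(a) The inner products between vertices of the heptagon are $R^2\cos(2\pi j/7)$, and each differs from $\tau$ by at least $0.42R^2$. The stretch changes them by at most $0.21R^2$. By (2.3), the noise changes them by $o(R^2)$. So with high probability both graphs join exactly those pairs whose clean points are equal or consecutive vertices of the heptagon.

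(b) On the circle $|u|=2$, define
$$\Phi(u)=\frac{(u_1+\frac14,\ \frac{\sqrt{15}}4u_2)}{1+u_1/4}.$$
Its image is an ellipse through $(-\frac72,0)$ and $(\frac32,0)$. Direct expansion gives
$$\langle\Phi(u),\Phi(u')\rangle-1=\frac{15}{16}\cdot\frac{\langle u,u'\rangle-1}{(1+u_1/4)(1+u_1'/4)}.$$
Draw $u^{(1)},\dots,u^{(n)}$ uniformly from the circle. The clouds $Ru^{(i)}$ and $R\,\Phi(u^{(i)})$ have the same noiseless graph. With probability $1-O(n^{-1/2})$, all pairs satisfy $|\langle u^{(i)},u^{(j)}\rangle-1|\ge n^{-5/2}$. All clean inner products in both clouds then differ from $\tau$ by at least $cR^2n^{-5/2}$. The noise changes them by $O(R)$, which is smaller when $R\ge n^3$.

(c) We may assume that the estimator is deterministic. With high probability, the noise changes every off-diagonal inner product by at most $\log n/\sqrt d$, and only $O(n^2\log n/\sqrt d)=o(nd)$ clean inner products lie that close to $\tau$. So, given the clean points, $\mathcal G$ lies with high probability in a fixed family of $e^{o(nd)}$ graphs.

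Take a $\frac1{40}$-net of $O(d)$ in operator norm, of size $e^{O(d^2)}=e^{o(nd)}$. With high probability $|y_i|\le3$ for all $i$. If the estimator succeeds, there are then a graph in the family and an element $O$ of the net such that $|y_i-O^{-1}\hat y_i|\le\frac15$ for every $i$. For each fixed graph and $O$, this has probability at most $\mathbb P(|z_1|\le\frac15)^n\le e^{-nd}$. A union bound completes the proof. ∎

## Appendix A. Two standard estimates

**Lemma A.1.** *Assume (H1).*

*(a) For every nonzero symmetric matrix $\Theta$, every nonzero $u$ and every $s>0$,*
$$\mu(|\bar y^\top\Theta\bar y|\le s\|\Theta\|_F)\le L^C\sqrt s,\qquad \mu(|\langle u,\bar y\rangle|\le s|u|)\le L^Cs.$$

*(b) The second bound holds for the empirical measure of $y_1,\dots,y_n$, uniformly in $u$ and $s$, up to a negligible additive error. In particular, $\operatorname{avg}_{i\in V}\bar y_i\bar y_i^\top$ is moderate for every $V\subseteq[n]$ with $|V|/n$ moderate.*

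*Proof.* Given $x$, we have $\bar y=T(g,1)$, with $g$ standard Gaussian and $T$ moderate. For every symmetric $\Theta'$, the polynomial $\pi(g)=(g,1)^\top\Theta'(g,1)$ satisfies $\mathbb E\pi^2\ge c\|\Theta'\|_F^2/d$, by its Hermite expansion. The Carbery–Wright inequality [CW] states that $\mathbb P(|\pi(g)|\le s(\mathbb E\pi^2)^{1/2})\le C\sqrt s$ for polynomials of degree at most two. Taking $\Theta'=T^\top\Theta T$ gives the first bound, and $\Theta=uu^\top$ gives the second.

Slabs have VC dimension $O(d)$, which gives the empirical bound. Hence, for each unit vector $u$, at least half of the points in $V$ satisfy $|\langle u,\bar y_i\rangle|\ge L^{-C}$. ∎

**Lemma A.2.** *Let $F$ be a kernel with $|F|\le\eta^{-2}$. Sample at least $\beta n/2$ rows and at least $\beta n/2$ columns independently from its underlying measures. With probability $1-n^{-\omega(1)}$, the sampled matrix has norm at most $\|F\|+\eta/4$.*

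*Proof.* The number $\|F\|^2$ is the norm of the operator $\mathbb E[F(y,\cdot)\otimes F(y,\cdot)]$. By the bounded differences inequality, the average over the sampled rows is within $\eta^{-4}\log n/\sqrt{\beta n}$ of this expectation in Hilbert–Schmidt norm. Condition on the rows and repeat the argument for the columns. For $A'$ large, the total change in the squared norm is below $\eta^2/16$. ∎
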